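# Efficiency of GMM in event study settings: A proof by one regression

Claude

*Autonomous unpublished manuscript*

In staggered difference-in-differences (DID) designs, a parallel trends assumption (PTA) can overidentify the treatment effects. Marcus and Sant'Anna (2021) show that the generalized method of moments (GMM) estimator built on these restrictions is asymptotically normal and semiparametrically efficient. We give a short proof of this result under their hypotheses. Its main step is a regression of the constant one on trimmed moment functions. The normalized residual is the density of a least favorable submodel that satisfies the PTA exactly. The proof uses no uniform law of large numbers, implicit function theorem, tangent space, or approximation by discrete distributions.

## 1 Introduction

When units adopt a policy at different dates, several groups can serve as comparisons for the same treated group. A researcher who trusts all of these comparisons must decide how to combine them. Marcus and Sant'Anna (2021) (henceforth M&S) propose doing so by GMM. Their main result, Proposition 4.1 in the arXiv numbering that we use throughout, states that the resulting estimator is (i) asymptotically linear and normal, and (ii) semiparametrically efficient.

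The standard route to (i) goes through Hansen (1982) and Newey and McFadden (1994): one first proves consistency by uniform convergence, and then linearizes. Part (ii) is harder. One needs distributions near the truth that obey the overidentifying restrictions *exactly* and make estimation as difficult as possible.

The literature handles this in several ways, usually for more general models than ours. Chamberlain (1987) passes through distributions with finite support. Severini and Tripathi (2001) characterize a tangent space and solve a Hilbert space problem in it. Rochet (2010) differentiates the GMM functional by the implicit function theorem, and takes the bound for the restricted model from Qin and Lawless (1994). For DID with covariates, Chen, Sant'Anna and Xie (2025) (henceforth CS&X) solve a variational problem derived from Ai and Chen (2012). The closest approach to ours is that of Sueishi (2016, 2026), who constructs least favorable alternatives directly. The later paper, for instance, conditions on a cutoff event and then tilts exponentially. The multiplier in such a tilt solves a nonlinear equation, so its existence and its expansion have to be established.

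In this paper, we get the least favorable submodel from a linear regression. It has a closed form, it obeys the restrictions because residuals are orthogonal to instruments, and it requires only second moments. Part (i) also shortens. The DID moments are affine in all parameters other than the group shares, so a deterministic inequality gives the $\sqrt n$ rate with no separate consistency proof. The only limit theorems needed, beyond Slutsky's lemma, are the law of large numbers, the central limit theorem and, for regularity, Le Cam's third lemma.

The ingredients have precedents. Least favorable submodels go back to Stein (1956). The untrimmed residual is the population version of the implied probabilities of Back and Brown (1993), which can be negative; see also Broniatowski and Keziou (2012). Kitamura, Otsu and Evdokimov (2013) use trimmed moments, and Hansen (2022) uses truncated linear tilts. The comparison of criterion values in our proof of (i) is as in Pakes and Pollard (1989). Our contribution is to combine these ideas so that positivity, the exact restrictions, and the efficient score all come from one formula.

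Section 2 sets out the framework, and Section 3 translates the PTA into moment restrictions. Section 4 states the result and explains the construction. Section 5 covers other PTAs, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Difference-in-differences with staggered adoption

### 2.1 Framework

There are periods $t=1,\dots,T$, and $D_t$ indicates treatment in period $t$. The dummy $G_g$ marks the units first treated in period $g$, and $C=G_\infty$ marks those never treated. The observed outcome is $Y_t=D_tY_t(1)+(1-D_t)Y_t(0)$, and $\Delta Y_t=Y_t-Y_{t-1}$. The vector $W$ collects a unit's outcomes and group dummies. Its law is $P$, and $\mathbb E$ without a subscript refers to $P$.

**Assumption 2.1** (Sampling). $W_1,\dots,W_n$ are independent draws from $P$.

**Assumption 2.2** (Staggered adoption). $D_{t-1}\le D_t$ for $t=2,\dots,T$.

**Assumption 2.3** (No anticipation). $\mathbb E[Y_t\mid G_g=1]=\mathbb E[Y_t(0)\mid G_g=1]$ whenever $t<g$.

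**Assumption 2.4** (Overlap). Adoption dates lie in a fixed set $\mathcal G\subset\{2,\dots,T,\infty\}$, and $\pi_g=P(G_g=1)>0$ for each $g\in\mathcal G$.

M&S take $\mathcal G\supset\{2,\dots,T\}$ in their general setup. They write out the estimator for a stylized example with $T=4$ and $\mathcal G=\{3,4,\infty\}$. Assumption 2.4 covers both cases.

Let $g_0=\min\mathcal G$ and $\ell=\max\mathcal G$. Then $S=\min(T,\ell-1)$ is the last period in which some units are untreated.

### 2.2 The parallel trends assumption

We use the PTA of Callaway and Sant'Anna (2021), which is Assumption 2.7 in M&S. The bound $s\le S$ only excludes conditioning on null events.

**Assumption 2.5** (Parallel trends with not-yet-treated comparisons). For $g\in\mathcal G$ and $g\le t\le s\le S$,
$$\mathbb E[\Delta Y_t(0)\mid G_g=1]=\mathbb E[\Delta Y_t(0)\mid D_s=0].$$

The *model* $\mathcal P$ consists of all laws of $W$ that arise from square-integrable potential outcomes satisfying Assumptions 2.2–2.5.

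### 2.3 Parameters of interest

Let $\alpha_{g,t}(j)=\mathbb E[Y_t(j)\mid G_g=1]$, so that $ATT(g,t)=\alpha_{g,t}(1)-\alpha_{g,t}(0)$. The targets are the group shares, the means $\alpha_{g,t}(1)$ for $g\le t\le T$, and the means $\alpha_{g,t}(0)$ for $g\le t\le S$.

This list has redundancies. The shares sum to one. Also, the PTA gives all treated groups the same counterfactual trend, so that
$$\alpha_{g,t}(0)=\alpha_{g,g}(0)+\sum_{r=g+1}^t\delta_r,\qquad \delta_r=\alpha_{g_0,r}(0)-\alpha_{g_0,r-1}(0).$$
We therefore use the coordinates $\alpha=(\pi,\beta)$, where $\pi=(\pi_g)_{g<\ell}$ and $\beta$ collects the $\alpha_{g,t}(1)$, the $\alpha_{g,g}(0)$, and the $\delta_r$ for $g_0<r\le S$. Every target is a known affine function of $\alpha$.

A candidate value is written $a=(p,b)$, where $b$ has entries $a_{g,t}(1)$, $a_{g,g}(0)$ and $d_r$. Candidates always have positive shares, including $p_\ell=1-\sum_{g<\ell}p_g$.

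## 3 What does the PTA say about the data?

For a law $Q$ of $W$ and a candidate $a$, consider the restrictions
$$p_g=\mathbb E_Q[G_g],\qquad g<\ell,\tag{3.1}$$
$$a_{g,t}(1)=\mathbb E_Q[Y_t\mid G_g=1],\qquad g\le t\le T,\tag{3.2}$$
$$a_{g,g}(0)=\mathbb E_Q[Y_{g-1}\mid G_g=1]+\mathbb E_Q[\Delta Y_g\mid D_s=0],\qquad g\le s\le S,\tag{3.3}$$
$$d_t=\mathbb E_Q[\Delta Y_t\mid D_s=0],\qquad g_0<t\le s\le S.\tag{3.4}$$
To claim efficiency under the PTA, we must know that it implies nothing more. CS&X give characterizations of this kind for related PTAs.

**Lemma 3.1.** *A law $Q$ with finite second moments belongs to $\mathcal P$, with parameter $a$, if and only if (3.1)–(3.4) hold. In particular, $Q\in\mathcal P$ determines its parameter $\alpha(Q)$.*

*Proof.* See Appendix A.1.

Next, we turn these restrictions into moment functions. Replace each $\mathbb E_Q[X\mid G_g=1]$ by $G_gX/p_g$, and each $\mathbb E_Q[X\mid D_s=0]$ by $(1-D_s)X/\sum_{g>s}p_g$. Then discard redundant entries. In the stylized example, this gives
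$$
m_a(W)=\begin{pmatrix}
G_3-p_3\\
G_4-p_4\\
G_3Y_3/p_3-a_{3,3}(1)\\
G_3Y_4/p_3-a_{3,4}(1)\\
G_4Y_4/p_4-a_{4,4}(1)\\
G_3Y_2/p_3+(G_4+C)\Delta Y_3/(p_4+p_\infty)-a_{3,3}(0)\\
G_3Y_2/p_3+C\Delta Y_3/p_\infty-a_{3,3}(0)\\
C\Delta Y_4/p_\infty-d_4\\
G_4Y_3/p_4+C\Delta Y_4/p_\infty-a_{4,4}(0)
\end{pmatrix}.
$$
With $d_4=a_{3,4}(0)-a_{3,3}(0)$, the last four rows are restrictions (2.12)–(2.15) of M&S.

Let $Z$ be the vector of all $G_g$ and $G_gY_t$. Since $\sum_gG_g=1$, constants are linear in $Z$. In any design, the construction therefore has the following two properties.

- **(M1)** $m_a(W)=M(a)Z$ for a nonrandom matrix $M(a)$ that is continuously differentiable in $a$ and affine in $b$. The entries of $m_a$ include $G_g-p_g$ for $g<\ell$.
- **(M2)** $\mathbb E_Q[m_a]=0$ if and only if (3.1)–(3.4) hold.

**Remark 3.1.** M&S give their moment vector, denoted $g_a$, and their proof in a Web Appendix that we have not consulted. The vector above is built from the restrictions in their main text. So that nothing depends on this choice, we prove the result for *every* vector satisfying (M1) and (M2). One may, for example, clear denominators, use $G_g(Y_t-a_{g,t}(1))$, or compare with individual groups instead of their unions.

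**Remark 3.2.** M&S count ten moments and nine parameters in the example because they list all three shares. The three share moments sum to zero at the true value, so one must be removed for their hypothesis of a positive definite moment covariance to hold. Both counts leave one overidentifying restriction.

## 4 Using a regression to show that GMM is efficient

Let $\Theta$ be a set of candidates with $\alpha$ in its interior, as is implicit in M&S. It need not be compact. The estimator is
$$
\widehat\alpha=\arg\min_{a\in\Theta}\ \bar m_a'\widehat\Sigma^{-1}\bar m_a,\qquad
\bar m_a=\frac1n\sum_{i=1}^nm_a(W_i),\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^nm_{\check\alpha}(W_i)m_{\check\alpha}(W_i)',
$$
where $\check\alpha$ is any consistent preliminary estimator. The proof shows that the identity-weighted minimizer is one. Define
$$
\Sigma=\mathbb E[m_\alpha m_\alpha'],\qquad
\Psi=\mathbb E\Big[\frac{\partial m_a}{\partial a'}\Big|_{a=\alpha}\Big],\qquad
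V=(\Psi'\Sigma^{-1}\Psi)^{-1},\qquad
\phi=-V\Psi'\Sigma^{-1}m_\alpha .
$$

We use the standard notion of efficiency; see Newey (1990) and van der Vaart (1998, Chapter 25). A *submodel* is a family $\{Q_\eta\}\subset\mathcal P$, indexed by $\eta$ near $0\in\mathbb R^k$, with $Q_0=P$, bounded second moments, and a score $u\in L^2(P)$:
$$\int\Big(\sqrt{dQ_\eta}-\sqrt{dP}-\tfrac12\eta'u\sqrt{dP}\Big)^2=o(|\eta|^2).\tag{4.1}$$
The moment bound is the usual condition that stops a negligible mass far in the tails from moving a mean.

If $\alpha(Q_\eta)$ has Jacobian $A$ at zero, the submodel's *Cramér–Rao bound* is $A\,\mathbb E[uu']^{-1}A'$, with a generalized inverse if necessary. An estimator $\widetilde\alpha$ is *regular* if, in every submodel, $\sqrt n(\widetilde\alpha-\alpha(Q_{h/\sqrt n}))$ has a limit law under $Q_{h/\sqrt n}$ that does not depend on $h$. It is *semiparametrically efficient* if that law is centered normal, with variance equal to the supremum of the Cramér–Rao bounds.

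**Proposition 4.1** (M&S). *Let Assumptions 2.1–2.5 hold, let all variables have finite second moments, and let $\Sigma$ be positive definite. Then $V$ exists, and:*

*(i) As $n\to\infty$,*
$$\sqrt n(\widehat\alpha-\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\phi(W_i)+o_p(1)\ \xrightarrow{d}\ N(0,V).$$

*(ii) The estimator $\widehat\alpha$ is semiparametrically efficient. Specifically, it is regular, every submodel has Cramér–Rao bound at most $V$, and one submodel has bound exactly $V$.*

*Proof.* See Appendices A.2 and A.3.

To see the idea behind (ii), fix $a$ near $\alpha$. We want to reweight $P$ so that $m_a$ has mean zero, which means that we want a weight orthogonal to $m_a$. The residual from regressing the constant one on $m_a$ is such a weight, but it can be negative when outcomes are unbounded. We therefore *trim the regressors and keep the untrimmed moments as instruments*:
$$
x_a=m_a\,1\{|Z|^2|a-\alpha|\le1\},\qquad
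e_a=1-x_a'\,\mathbb E[m_ax_a']^{-1}\mathbb E[m_a],\qquad
\frac{dP_a}{dP}=\frac{e_a}{\mathbb E[e_a]}.\tag{4.2}
$$
Orthogonality to $m_a$ remains exact. The coefficient is $O(|a-\alpha|)$ and the regressors are $O(|a-\alpha|^{-1/2})$, so the residual is positive. The trimming vanishes as $a\to\alpha$, so it does not affect the score, which turns out to be $V^{-1}\phi$.

Proposition 4.1 passes to any affine function of $\alpha$. If the function has matrix $L$, then the limit variance and every Cramér–Rao bound are transformed by $B\mapsto LBL'$. This covers the original coordinates of M&S and the vector of all $ATT(g,t)$ with $g\le t\le S$.

**Remark 4.1.** Since a single parametric family attains the bound, the other usual meanings of efficiency follow from parametric theory. The proof shows that $\{P_a\}$ satisfies (4.1) at $a=\alpha$, with nonsingular information $V^{-1}$. For any such family, Theorems 8.8 and 8.11 of van der Vaart (1998) give two conclusions. First, the limit law of every regular estimator is $N(0,V)$ convolved with some distribution. Second, every estimator $\widetilde\alpha$, regular or not, satisfies
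$$\sup_{H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \mathbb E_{P_{\alpha+h/\sqrt n}}\,\mathcal L\big(\sqrt n(\widetilde\alpha-\alpha)-h\big)\ \ge\int\mathcal L\,dN(0,V)$$
for each loss $\mathcal L\ge0$ with convex, symmetric sublevel sets. By regularity, $\widehat\alpha$ attains equality when $\mathcal L$ is bounded and continuous. Neither theorem is used in proving Proposition 4.1.

## 5 What if we impose a different PTA?

The PTA enters the proof only through Lemma 3.1. Other versions therefore require only a change in the list of restrictions.

**A stronger PTA.** Assumption 2.5 of M&S makes $\mathbb E[\Delta Y_t(0)\mid G_g=1]$ the same for all groups in every period. Add to (3.1)–(3.4) the restrictions
$$\mathbb E_Q[\Delta Y_t\mid G_g=1]=\mathbb E_Q[\Delta Y_t\mid G_\ell=1],\qquad 2\le t<g<\ell.$$
The stronger PTA implies the enlarged list. Conversely, under that list, the potential outcomes built in Appendix A.1 give every group the trend $\mathbb E_Q[\Delta Y_t\mid D_t=0]$ for $t\le S$, and zero afterwards. Lemma 3.1 and Proposition 4.1 thus hold with the enlarged moment vector.

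**A weaker PTA.** Assumption 5.1 of M&S keeps only the case $s=t$ of our Assumption 2.5. The proof of Lemma 3.1 is unchanged if we keep only $s=g$ in (3.3) and $s=t$ in (3.4). Each parameter then has exactly one restriction, and summing gives their Proposition 5.1:
$$ATT(g,t)=\mathbb E[Y_t-Y_{g-1}\mid G_g=1]-\sum_{r=g}^t\mathbb E[\Delta Y_r\mid D_r=0].$$
With probability tending to one, the sample analogue of $\alpha$ lies in $\Theta$ and is the unique zero of $\bar m_a$. It therefore equals the GMM estimator. Hence, when $\Sigma$ is positive definite, their plug-in estimator $\widehat{ATT}_{ny+}$ is asymptotically normal and also efficient under this weaker PTA.

## 6 Conclusion

We have derived the large sample properties of the GMM estimator of M&S from two observations. The moments are affine once the group shares are fixed, which gives the rate of convergence. A regression residual reweights the data to any nearby parameter value while preserving parallel trends, which gives the efficiency bound.

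## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Suppose that $Q\in\mathcal P$ has parameter $a$. Then (3.1) and (3.2) hold by definition. On $\{D_s=0\}$ we have $\Delta Y_t=\Delta Y_t(0)$ for $t\le s$. Hence the PTA at $t=g$, together with no anticipation, gives (3.3), and the PTA for group $g_0$ gives (3.4). These equations express every coordinate of $a$ in terms of $Q$.

Conversely, suppose that (3.1)–(3.4) hold. For a unit in group $g$, set $Y_t(1)=Y_t$ and
$$
Y_t(0)=\begin{cases}Y_t,&t<g,\\ a_{g,g}(0)+\sum_{r=g+1}^td_r,&g\le t\le S,\\ Y_S(0),&t>S.\end{cases}
$$
These potential outcomes reproduce the observed ones, satisfy no anticipation, and have parameter $a$. The PTA is (3.3) when $t=g$ and (3.4) when $t>g$. ∎

### A.2 Proof of Proposition 4.1(i)

Let $\mu=\mathbb E[Z]$. By Lemma 3.1 and (M2), $\alpha$ is the only solution of $M(a)\mu=0$.

*Step 1: Small moments force a small error.* We claim that there is a constant $K$ such that, for every candidate $a$ and every vector $z$ of the form $\mathbb E_Q[Z]$,
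$$|a-\alpha|\le K\varepsilon\quad\text{whenever }\ \varepsilon=|M(a)z|+|z-\mu|\ \text{ is small enough.}\tag{A.1}$$
The share entries of $M(a)z$ are $\mathbb E_Q[G_g]-p_g$, so $|p-\pi|\le\varepsilon$. By (M1),
$$M(a)z=M(p,\beta)z+B(p,z)(b-\beta),$$
where $B$ is continuous and $M(p,\beta)z=O(\varepsilon)$. The matrix $B(\pi,\mu)$ has full column rank, because $b=\beta$ is the only solution of $M(\pi,b)\mu=0$. For small $\varepsilon$, the least singular value of $B(p,z)$ is therefore bounded away from zero. Thus $b-\beta=O(\varepsilon)$, which proves (A.1).

Taking $z=\mu$ and $a=\alpha+\tau v$ with $\tau\to0$ gives $|v|\le K|\Psi v|$. So $\Psi$ has full column rank, and $V$ exists.

*Step 2: The rate.* Let $\bar Z$ be the sample mean of $Z$. The central limit theorem and the law of large numbers give
$$\bar Z-\mu=O_p(n^{-1/2}),\qquad \widehat\Sigma=M(\check\alpha)\Big(\frac1n\sum_iZ_iZ_i'\Big)M(\check\alpha)'\xrightarrow{p}\Sigma.$$
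In particular, $\bar m_\alpha=M(\alpha)(\bar Z-\mu)=O_p(n^{-1/2})$.

Any $a$ whose criterion value is at most that of $\alpha$ satisfies $|M(a)\bar Z|^2\le\kappa|\bar m_\alpha|^2$, where $\kappa=O_p(1)$ is the condition number of $\widehat\Sigma$. By (A.1), all such $a$ lie in a closed ball about $\alpha$ of radius $O_p(n^{-1/2})$. With probability tending to one, this ball is interior to $\Theta$, so a minimizer exists and every minimizer lies in the ball. The same argument with $\kappa=1$ shows that the identity-weighted minimizer is consistent.

*Step 3: The expansion.* Let $\widehat\Psi$ be the Jacobian of $a\mapsto M(a)\bar Z$ at $\widehat\alpha$, and let $\widetilde\Psi$ be the average of that Jacobian over the segment from $\alpha$ to $\widehat\alpha$. By continuity, both converge in probability to $\Psi$. The first-order condition reads
$$\widehat\Psi'\widehat\Sigma^{-1}\big(\bar m_\alpha+\widetilde\Psi(\widehat\alpha-\alpha)\big)=0.$$
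Hence $\sqrt n(\widehat\alpha-\alpha)=-V\Psi'\Sigma^{-1}\sqrt n\,\bar m_\alpha+o_p(1)$. Since $\mathbb E[\phi]=0$ and $\mathbb E[\phi\phi']=V$, the central limit theorem completes the proof. ∎

### A.3 Proof of Proposition 4.1(ii)

*Step 1: The family (4.2) is a submodel with bound $V$.* Let $h=a-\alpha\to0$. By (M1) and dominated convergence, both $m_a$ and $x_a$ tend to $m_\alpha$ in $L^2(P)$. So $\mathbb E[m_ax_a']\to\Sigma$, and this matrix is invertible for small $h$. Since $\mathbb E[m_a]=\Psi h+o(|h|)$,
$$\mathbb E[m_ax_a']^{-1}\mathbb E[m_a]=\Sigma^{-1}\Psi h+o(|h|).$$
Also, $|x_a|\le\|M(a)\|\,|h|^{-1/2}$. Writing $u_*=-\Psi'\Sigma^{-1}m_\alpha$, we obtain
$$\sup|e_a-1|=O(|h|^{1/2}),\qquad \|e_a-1-h'u_*\|_{L^2(P)}=o(|h|).\tag{A.2}$$
As $\mathbb E[u_*]=0$, we have $\mathbb E[e_a]=1+o(|h|)$, so (A.2) also holds for $f_a=e_a/\mathbb E[e_a]$. For small $h$, then, $\tfrac12\le f_a\le2$, and the $P_a$ are probability laws with bounded second moments. Moreover, $P_\alpha=P$ and
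$$\mathbb E[m_ae_a]=\mathbb E[m_a]-\mathbb E[m_ax_a']\,\mathbb E[m_ax_a']^{-1}\mathbb E[m_a]=0.$$
By (M2) and Lemma 3.1, $P_a\in\mathcal P$ and $\alpha(P_a)=a$.

Finally, (A.2) gives
$$\sqrt{f_a}-1=\frac{f_a-1}{1+\sqrt{f_a}}=\tfrac12h'u_*+o(|h|)\quad\text{in }L^2(P),$$
which is (4.1) with score $u_*$. The Jacobian of the parameter is the identity and $\mathbb E[u_*u_*']=V^{-1}$, so the Cramér–Rao bound is $V$.

*Step 2: No submodel has a larger bound.* This step and the next are standard; compare Newey (1990). Take any submodel, and let $\mu_\eta=\mathbb E_{Q_\eta}[Z]$ and $\alpha_\eta=\alpha(Q_\eta)$. We first verify that
$$\mu_\eta-\mu=\mathbb E[Zu']\eta+o(|\eta|).\tag{A.3}$$
Let $r$ and $r+\rho$ be the square roots of the densities of $P$ and $Q_\eta$ with respect to $P+Q_\eta$, and take integrals and $L^2$ norms in that measure. Then
$$\mu_\eta-\mu=2\int Zr\rho+\int Z\rho^2.$$
By (4.1) and Cauchy–Schwarz, the first term is $\mathbb E[Zu']\eta+o(|\eta|)$. With $F=\{|Z|>|\eta|^{-1/2}\}$, the second has norm at most
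$$|\eta|^{-1/2}\|\rho\|^2+\|Z\rho\|\,\|1_F\rho\|.$$
Here $\|\rho\|=O(|\eta|)$ by (4.1), and $\|Z\rho\|=O(1)$ by the moment bound. Also, $\|1_F\rho\|=o(|\eta|)$ by (4.1), because $\mathbb E[|u|^21_F]\to0$. This proves (A.3).

Since $M(\alpha_\eta)\mu_\eta=0$, (A.1) and (A.3) give $\alpha_\eta-\alpha=O(|\eta|)$. Expanding the same equation about $(\alpha,\mu)$ yields
$$0=\Psi(\alpha_\eta-\alpha)+\mathbb E[m_\alpha u']\eta+o(|\eta|).$$
Multiplying by $V\Psi'\Sigma^{-1}$ shows that $\alpha_\eta$ has Jacobian $A=\mathbb E[\phi u']$. The Cramér–Rao bound is thus $\mathbb E[\phi u']\,\mathbb E[uu']^{-1}\mathbb E[u\phi']$. This is the variance of the linear projection of $\phi$ on $u$, so it is at most $\mathbb E[\phi\phi']=V$.

*Step 3: Regularity.* We use Le Cam's third lemma in the following form (van der Vaart, 1998, Theorem 7.2 and Example 6.7). Suppose that (4.1) holds and that, under $P$, a statistic equals $n^{-1/2}\sum_i\phi(W_i)+o_p(1)$, with $\phi$ centered and square integrable. Then, under $Q_{h/\sqrt n}$, the statistic converges in law to $N(\mathbb E[\phi u']h,\mathbb E[\phi\phi'])$.

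By part (i), $\sqrt n(\widehat\alpha-\alpha)$ therefore has limit $N(Ah,V)$ under $Q_{h/\sqrt n}$. By Step 2, $\sqrt n(\alpha_{h/\sqrt n}-\alpha)\to Ah$. Their difference has limit $N(0,V)$ for every $h$. ∎
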